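# THE CRITICAL HÖLDER EXPONENT FOR OPTIMAL TERMINAL STATES IN BOUNDARY CONTROL OF THE HEAT EQUATION WITH VANISHING CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target $q$ is approximated in $L^2$ by the terminal state of the heat equation in a bounded $C^\infty$ domain of $\mathbb R^N$, $N\ge2$. The control acts in a Robin condition, satisfies $|u|\le1$, and has cost $\lambda\|u\|^2_{L^2}$. For each $\lambda>0$, the optimal terminal state is known to be a Lipschitz function of $q$ in the supremum norm. We prove that, uniformly in $\lambda\ge0$, it is Hölder continuous in this norm with every exponent below $2/(N+1)$ and with no exponent above $2/(N+1)$. Each counterexample perturbs a sequence of targets by small multiples of one smooth function.

**Key words.** Boundary control, heat equation, control constraints, bang-bang control, Hölder stability, supremum norm, Fock space

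**AMS subject classifications.** 49K20, 49K40, 35K08, 30H20

## 1. Introduction

Supremum-norm estimates connect the stability theory of linear-quadratic control problems with that of nonlinear ones. For parabolic equations with pointwise control bounds, Tröltzsch [10] proved that coercivity implies Lipschitz stability in $L^\infty$. Malanowski and Tröltzsch [9] extended this to semilinear equations. The example in [10] is Robin boundary control of the heat equation with a terminal target. Its coercivity comes from the control cost $\lambda>0$, and the Lipschitz constant depends on $\lambda$. In $L^2$, however, the optimal terminal state has Lipschitz constant one for every $\lambda\ge0$. It is therefore natural to ask whether the $L^\infty$-estimate of the terminal state needs coercivity at all.

Problems without coercivity have mainly been studied in integral norms, under source, structural or growth conditions; see von Daniels [4] and Domínguez Corella, Jork and Veliov [5]. For terminal observation in one space dimension, the switching structure is investigated by Tröltzsch and Wachsmuth [11] and Christof [2]. For the example of [10], interpolation of the $L^2$-estimate gives every Hölder exponent below $2/(N+2)$ in the supremum norm. We know of no earlier improvement of this exponent, and of no example excluding the exponent one.

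We show that the critical exponent is $2/(N+1)$ on every bounded $C^\infty$ domain with $N\ge2$. The endpoint itself is left open. For the upper bound we multiply the pointwise optimality condition by suitable functions of time. The lower bound shows that no other use of this condition can give a larger exponent. It rests on a self-similar signed measure whose heat potential has the opposite sign at every atom. We obtain this measure by an indirect argument from complex analysis, which is deferred to section 6.

## 2. The optimal control problem

We make the following assumption throughout.

**(A)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$. Moreover, $T>0$ and $y_0\in C(\bar\Omega)$.

Put $\Sigma=\Gamma\times(0,T)$. For $\lambda\ge0$ and $q\in L^\infty(\Omega)$ we consider the problem

**(P)** *minimize* $\ \|y(T)-q\|^2_{L^2(\Omega)}+\lambda\|u\|^2_{L^2(\Sigma)}\ $ *subject to*

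$$y_t=\Delta y\ \text{ in }\Omega\times(0,T),\qquad \partial_\nu y+y=u\ \text{ on }\Sigma,\qquad y(0)=y_0,\qquad |u|\le1 .$$

For $\lambda>0$ this is problem (P) of [10, section 5]. Optimal controls exist, and the optimal terminal state $Y_\lambda(q)$ is unique even for $\lambda=0$. In fact, $Y_0$ is the $L^2$-projection onto the reachable set.

**THEOREM 2.1.** *For every $0<\beta<2/(N+1)$ there is a constant $c=c(\Omega,T,\beta)$ such that*
$$\|Y_\lambda(q_1)-Y_\lambda(q_2)\|_\infty\le c\,\|q_1-q_2\|_\infty^\beta$$
*for all $\lambda\ge0$ and all $q_1,q_2\in L^\infty(\Omega)$.*

**THEOREM 2.2.** *For every $\beta>2/(N+1)$ there are a function $f\in C^\infty(\bar\Omega)$, a bounded sequence $(q_m)$ in $C(\bar\Omega)$, and positive numbers $\lambda_m$ and $\varepsilon_m$ with $\varepsilon_m\to0$ such that*
$$\|Y_\lambda(q_m+\varepsilon_mf)-Y_\lambda(q_m)\|_\infty\ge\varepsilon_m^\beta\qquad\text{for }0\le\lambda\le\lambda_m .$$

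In particular, measuring the perturbation in a $C^k$-norm does not improve the exponent.

Let $A$ be $-\Delta$ with the homogeneous Robin condition, and let $G$ be the kernel of $e^{-tA}$. It is nonnegative and smooth up to the boundary for $t>0$, and $e^{-tA}$ is a contraction in $L^\infty$. We use two classical facts. On bounded time intervals [6],
$$G(t,x,x')+t^{1/2}|\nabla_xG(t,x,x')|\le c\,t^{-N/2}e^{-|x-x'|^2/(ct)}. \tag{2.1}$$
The leading term of the boundary parametrix [8] gives, uniformly for $x,x'\in\Gamma$,
$$G(t,x,x')=2(4\pi t)^{-N/2}e^{-|x-x'|^2/(4t)}+o(t^{-N/2})\qquad(t\to0). \tag{2.2}$$

From now on, the time variable of a control is the time remaining until $T$. Then $y(T)=y^0+Su$, where $y^0=e^{-TA}y_0$ and
$$Sv=\iint G(t,\cdot,x')\,v(x',t)\,dS(x')\,dt,\qquad (S^*r)(x,t)=(e^{-tA}r)(x).$$
The same formula defines $Sv$ when $v$ is supported in $\Gamma\times[0,T+1]$. Let $n$ denote the distance to $\Gamma$. For $|v|\le2$, (2.1) and interior regularity yield
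$$|\nabla Sv|\le c\,(1+|\log n|),\qquad |\nabla^kSv|\le c_k\,n^{-k}\quad(k\ge0). \tag{2.3}$$

An admissible $u$ is optimal if and only if, a.e. on $\Sigma$,
$$\big(S^*(y(T)-q)+\lambda u\big)(\bar u-u)\ge0\qquad\text{for all }\bar u\in[-1,1].$$
Let $u_1,u_2$ be optimal for $q_1,q_2$, and put $v=u_1-u_2$, $e=q_1-q_2$. Adding the two conditions gives
$$|v|\le2,\qquad v\cdot S^*(Sv-e)\le0\quad\text{a.e. on }\Sigma. \tag{2.4}$$
By integration, $\|Sv\|_{L^2(\Omega)}\le\|e\|_{L^2(\Omega)}$.

## 3. The state near the boundary

We compare $\Omega$ with the half-cylinder $\Gamma\times(0,\infty)$. Its coordinates are $(x,n)$, and its $L^2$-norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. Normal coordinates identify $\{n<2n_0\}$ with a collar in $\Omega$, where the volume element is $(1+O(n))\,dS\,dn$. Let $\chi(n)$ be a smooth cutoff supported in this collar and equal to one for $n\le n_0$. Define
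$$g_t(n)=(\pi t)^{-1/2}e^{-n^2/(4t)},\qquad G^0_tf=g_t\,e^{t\Delta_\Gamma}f,\qquad S_0v=\int G^0_tv(t)\,dt,$$
and $G_tf=\int_\Gamma G(t,\cdot,x')f(x')\,dS$. We write $\partial_n^{-1}=-\int_n^\infty$. If $a\ge0$ and $b$ are integers and $D$ is a differential operator on $\Gamma$, we assign to $n^a\partial_n^bD$ the *order* $b+\operatorname{ord}D-a$.

**LEMMA 3.1.** *For every $M\in\mathbb N$ there is a finite sum $B$ of such operators, of order at most $-1$, for which*
$$\big\|\partial_t^k\big(\chi(1+B)G_t^0f-G_tf\big)\big\|_{L^2(\Omega)}\le c\,t^M\|f\|_{L^\infty(\Gamma)}\qquad(0\le k\le M,\ 0<t\le T+1).$$

*Proof:* This is the usual parametrix construction, arranged so that $B$ does not depend on $t$. By approximation we may take $f$ smooth with $|f|\le1$. Call a function negligible if it and its first $M$ time derivatives are uniformly $O(t^M)$.

A term $V=n^a\partial_n^bD\,G_t^0f$ of order $m$ satisfies $|V|\le ct^{-(m+1)/2}e^{-n^2/(8t)}$, and $\partial_t$ raises the order by two. Thus terms of sufficiently negative order are negligible. In the collar, $\Delta=\partial_n^2+\Delta_\Gamma+a_1\partial_n+nD_2(n)$, with $a_1$ smooth and $D_2(n)$ tangential of second order. By Taylor expansion in $n$,
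$$(\partial_t-\Delta)V=-\big(2a\,n^{a-1}\partial_n^{b+1}+a(a-1)n^{a-2}\partial_n^b\big)D\,G_t^0f$$
up to terms of order at most $m+1$ and a negligible function.

Suppose an approximate solution has interior residual of order at most $m+2$, and residual of order at most $m+1$ under the boundary operator $1-\partial_n$. For $G^0_tf$ this holds with $m=-1$. An interior residual $n^a\partial_n^bDG^0_tf$ of order $m+2$ is cancelled by adding $(2a+2)^{-1}n^{a+1}\partial_n^{b-1}DG^0_tf$. At order $m+2$, this leaves only a term with the power $n^{a-1}$, and nothing if $a=0$. Finitely many corrections therefore remove this order. A boundary residual $\partial_n^bDG^0_tf|_{n=0}$ of order $m+1$ is then cancelled by adding $\partial_n^{b-1}DG^0_tf$, whose interior residual has order at most $m+1$. We have now replaced $m$ by $m-1$.

After finitely many steps both residuals are negligible, as are those caused by $\chi$. Every correction has $a-b\ge1$, so it tends to zero in $L^1$ as $t\to0$. Testing with the eigenfunctions of $A$ shows that $\chi(1+B)G^0_tf-G_tf$ is the solution of the Robin problem with zero initial value and negligible data. The energy estimate [10, Theorem 3.1], applied to this solution and its time derivatives, proves the lemma. □

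Let $\mathcal D$ be the algebra generated by $n$, $n\partial_n$, the smooth functions on $\Gamma$, and $n$ times the smooth vector fields on $\Gamma$. We call a family of functions $w$ *tame* if $\|Lw\|$ is bounded on the family for each $L\in\mathcal D$. For each real $\alpha<1/2$, the functions $n^{-\alpha}S_0v$ with $v$ uniformly bounded and supported in $t\le T+1$ form a tame family, because $|LS_0v|\le ce^{-n^2/c}$.

The algebra $\mathcal D$ is closed under formal adjoints, and $\|Lw\|^2\le\|w\|\,\|L^*Lw\|$. Iteration gives, on a tame family,
$$\|Lw\|\le c_{L,\eta}\|w\|^{1-\eta}\qquad(0<\eta<1). \tag{3.1}$$

If $n^a\partial_n^bD$ has order at most $-j$, where $j\in\{0,1\}$, then $\|n^a\partial^b_nDw\|\le c\|L(n^jw)\|$ for some $L\in\mathcal D$. For $b\ge0$ this is immediate. For $b<0$ it follows from Hardy's inequality and
$$|n^a\partial_n^bDw|\le\int_n^\infty r^{a-b}|Dw(\cdot,r)|\,\frac{dr}r.$$
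Hence, on a tame family,
$$\|Bw\|\le c_\eta\|nw\|^{1-\eta},\qquad \sup_n\|Bw(\cdot,n)\|_{L^2(\Gamma)}\le\|Bw\|+\|\partial_nBw\|\le c_\eta\|w\|^{1-\eta}. \tag{3.2}$$

Finally, put $(\tau_sw)(x,n)=w(x,\sqrt{n^2+s})$. Then $\tau_sS_0v=S_0(e^{-s/(4t)}v)$, so these shifts correspond to weights in time.

**LEMMA 3.2.** *Let $0<\alpha<1/2$ and $M\ge1$, and let $w=S_0v$ with $v$ bounded and supported in $t\le T+1$. Then $w_s=(1-\tau_s)^Mw$ satisfies*
$$\|w_s\|+s^{-1/2}\|nw_s\|\le c\|n\partial_nw\|,\qquad \int_0^\infty\|w_s(\cdot,n)\|_{L^2(\Gamma)}\,dn\le c\,s^{(1+2\alpha)/4}\|n^{1-\alpha}\partial_nw\|, \tag{3.3}$$
$$\|n^{-\alpha}w\|^2\le c\int_0^\infty(w_s,w)\,s^{-1-\alpha}\,ds, \tag{3.4}$$
*where $c=c(\alpha,M)$.*

*Proof:* We have $(1-\tau_s)^M=\sum_{k\ge1}(-1)^{k+1}\binom Mk(1-\tau_{ks})$, and
$$\sum_{k\ge1}(-1)^{k+1}\binom Mk k^\alpha=\frac{\int_0^\infty(1-e^{-s})^Ms^{-1-\alpha}ds}{\int_0^\infty(1-e^{-s})s^{-1-\alpha}ds}>0.$$
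So it suffices to treat $M=1$. Then $w_s=-\int_n^{\sqrt{n^2+s}}\partial_rw\,dr$. The bound for $\|w_s\|$ is Hardy's inequality. The other bounds in (3.3) follow from the Cauchy–Schwarz inequality and Fubini's theorem. Indeed, the interval of integration has length at most $s/(2n)$, and the set of $n$ for which it contains a given $r$ has length at most $\min(r,s/r)$.

Since $w$ is bounded, (3.3) shows that the integral in (3.4) converges absolutely. As in the inequality of Córdoba and Córdoba [3], we use $2(w_s,w)\ge\|w\|^2-\|\tau_sw\|^2$. A change of variables gives
$$\int_\delta^\infty\big(\|w\|^2-\|\tau_sw\|^2\big)\frac{ds}{s^{1+\alpha}}=\int_0^\infty\|w(\cdot,n)\|^2_{L^2(\Gamma)}\,n^{-2\alpha}\,I(\delta/n^2)\,dn,$$
where $I(r)=\int_r^\infty\big(1-\mathbf 1_{s<1}(1-s)^{-1/2}\big)s^{-1-\alpha}ds$ is bounded and continuous on $[0,\infty)$. The number
$$I(0)=\frac1\alpha-\int_0^1\big((1-s)^{-1/2}-1\big)s^{-1-\alpha}\,ds$$
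decreases strictly in $\alpha$ and vanishes at $\alpha=1/2$. It is therefore positive, and we let $\delta\to0$. □

## 4. Hölder stability in $L^\infty$

The gain over interpolation comes from the following estimate, which limits the concentration of $Sv$ at the boundary.

**THEOREM 4.1.** *Let $0<\alpha<1/2$ and $0<\eta<1$. If (2.4) holds and $\|e\|_\infty\le\varepsilon$, where $0<\varepsilon\le1$, then*
$$\|Sv\|_{L^2(\Omega\cap\{n<r\})}\le c\,r^\alpha\varepsilon^{1-\eta}\qquad\text{for all }r\ge\varepsilon,$$
*with $c=c(\Omega,T,\alpha,\eta)$.*

*Proof:* Put $y=Sv$, so that $\|y\|_{L^2(\Omega)}\le c\varepsilon$. Since $y$ is also bounded, we may assume that $\varepsilon$ is small and $r<n_0$. Fix a small $\kappa>0$ and an integer $M\ge4/\kappa$, and put $h=\varepsilon^\kappa$. Then $h^{M/2}\le\varepsilon^2$. We write $a\lesssim b$ if $a\le ch^{-c_N}b$, where $c_N$ depends only on $N$. The losses in (3.1) and (3.2) will always be chosen at most $\kappa/10$.

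a) *Removal of low frequencies.* Extend $v$ by zero and set
$$\tilde v(t)=\sum_{k=0}^M(-1)^k\binom Mk v(t-kh),\qquad w=S_0\tilde v.$$
Then $S\tilde v=(1-e^{-hA})^My$, and (2.1) gives $\|y-S\tilde v\|_\infty\lesssim\varepsilon$. We move the $M$-th difference from $v$ to the kernels. Lemma 3.1 and the Gaussian bound for $\partial_t^MG_t^0$ then show
$$\|\chi(1+B)w-S\tilde v\|_{L^2(\Omega)}\le ch^M,\qquad |w|\le ch^Mn^{-2M}e^{-n^2/c}.$$
In particular, $|w|\le c\varepsilon^2e^{-n^2/c}$ for $n>h^{1/4}$. Thus $\|nw\|\le h^{1/4}\|w\|+c\varepsilon^2$, and (3.2) yields
$$\|w\|\le c\varepsilon+c\big(h^{1/4}\|w\|+\varepsilon^2\big)^{1-\kappa/10}.$$
If $\|w\|\ge\varepsilon$, the last term is at most $\|w\|/2$ for small $\varepsilon$. Hence $\|w\|\le c\varepsilon$, and $\|n\partial_nw\|\lesssim\varepsilon$ by (3.1). With $y_1=\chi Bw+y-S\tilde v$ we obtain
$$y=\chi w+y_1+y_2,\qquad \sup_{n<2n_0}\|y_1(\cdot,n)\|_{L^2(\Gamma)}\lesssim\varepsilon,\qquad\|y_2\|_{L^2(\Omega)}\le c\varepsilon^4. \tag{4.1}$$

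b) *Weighted optimality conditions.* Put $H=\|n^{-\alpha}w\|$ and $\alpha'=(1+2\alpha)/4\in(\alpha,1/2)$. By (3.1), $\|n^{1-\alpha}\partial_nw\|\lesssim H+\varepsilon$. For $0<s\le h^2$, define
$$\omega_s(t)=(1-e^{-s/(4t)})^M\le\min\{1,(s/t)^M\},\qquad z_s=S_0(\omega_sv)=(1-\tau_s)^MS_0v.$$
The function $v-\tilde v$ vanishes for $t<h$, and $(s/h)^M\le s\varepsilon^2$. Consequently,
$$|z_s-w_s|\le cs\varepsilon^2e^{-n^2/c},\qquad |z_s|\le cs^{1/2}e^{-n^2/c}.$$
From (3.3) we get $\|nz_s\|\lesssim s^{1/2}\varepsilon$. Lemma 3.1 and (3.2), with a sufficiently small loss, give
$$\|S(\omega_sv)-\chi z_s\|_{L^2(\Omega)}\lesssim s^{\alpha'}\varepsilon.$$

Multiplying the sign condition (2.4) by $\omega_s$ yields $\int_\Omega S(\omega_sv)(y-e)\,dx\le0$. We replace $S(\omega_sv)$ by $\chi z_s$ and insert (4.1). The product with $\chi w$ equals $(z_s,w)+O(\|nz_s\|\,\|w\|)$. The product with $y_2$ is $O(s^{1/2}\varepsilon^4)$. The product with $y_1-e$ is controlled by the last estimate in (3.3). Altogether,
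$$(w_s,w)\lesssim s^{\alpha'}\varepsilon\,(H+\varepsilon)\qquad(0<s\le h^2).$$
For $s>h^2$ we have $|(w_s,w)|\lesssim\varepsilon^2$. Now (3.4) gives $H^2\lesssim\varepsilon H+\varepsilon^2$, hence $H\lesssim\varepsilon$. By (4.1), the norm to be estimated is $\lesssim r^\alpha\varepsilon$. It remains to take $\kappa$ small. □

*Proof of Theorem 2.1:* Since $Sv$ is bounded, we may assume that $\varepsilon=\|q_1-q_2\|_\infty$ is small and positive. Put $r_0=\varepsilon^{2/(N+1)}$, and let $x$ have distance $r\ge r_0$ from $\Gamma$. On the ball of radius $r/2$ about $x$, we interpolate between Theorem 4.1 and the bounds (2.3) for high derivatives. The Gagliardo–Nirenberg inequality gives
$$|Sv(x)|\le c\big(r^{\alpha-N/2}\varepsilon^{1-\eta}\big)^{1-\eta}\le c\big(r_0^{\alpha-N/2}\varepsilon^{1-\eta}\big)^{1-\eta}.$$
As $\alpha\to1/2$ and $\eta\to0$, the resulting exponent of $\varepsilon$ tends to $2/(N+1)$. For points closer to $\Gamma$, integration of (2.3) along the normal adds at most $cr_0|\log r_0|$. □

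## 5. Sharpness of the exponent

Put $d=N-1$. For $z=(x,t)$ and $z'=(x',t')$ in $\mathbb R^d\times(0,\infty)$, define
$$k(z,z')=(t+t')^{-1/2}\big(4\pi(t+t')\big)^{-d/2}e^{-|x-x'|^2/(4(t+t'))},\qquad R\circ z=(Rx,R^2t).$$
By (2.2), $\pi^{-1/2}k$ is the small-scale limit of the kernel of $S^*S$. The counterexample is based on the next result, which is proved in section 6.

**THEOREM 5.1.** *For every $\alpha_0\in(1/2,1)$ there are $R>1$, $\alpha\in(0,\alpha_0)$, points $z_1,\dots,z_l$ and real numbers $a_1,\dots,a_l$, with $l\ge1$, such that*
$$a_i\sum_{j\in\mathbb Z}\sum_{i'=1}^lR^{j(N/2+\alpha)}\,a_{i'}\,k(z_i,R^j\circ z_{i'})<0\qquad(i=1,\dots,l).$$

*Proof of Theorem 2.2:* Choose $\alpha_0$ so close to $1/2$ that $(1+N/2-\alpha_0)^{-1}<\beta$. Apply Theorem 5.1 and put $\gamma=N/2-\alpha>0$. Then $1/(1+\gamma)<\beta$.

a) *Transfer to $\Omega$.* Let $\sigma=\sum_ia_i\mathbf 1_{O_i}/|O_i|$, where $O_i$ is a small closed ball about $z_i$. The series in Theorem 5.1 converges locally uniformly. Hence, for sufficiently small balls, the potential
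$$\Pi(z)=\sum_jR^{j(N/2+\alpha)}\int k(z,R^j\circ z')\,\sigma(z')\,dz'$$
satisfies $a_i\Pi<0$ on $O_i$.

Let $\Phi$ be a local parametrization of $\Gamma$ whose differential at $0$ is an isometry. Put $\rho_j=R^{-j}$ and $\Phi_j(x,t)=(\Phi(\rho_jx),\rho_j^2t)$. Choose $j_0$ so that $\Phi_j(\bigcup O_i)\subset\Sigma$ for $j\ge j_0$. Let $\sigma_j$ be the density of the image of $\rho_j^{N/2+\alpha}\sigma\,dz$ under $\Phi_j$. Since $\|G(t,\cdot,x)\|_{L^2(\Omega)}\le ct^{-N/4}$, we have
$$|\sigma_j|\le c\rho_j^{-1-\gamma},\qquad\|S\sigma_j\|_{L^2(\Omega)}\le c\rho_j^\alpha .$$

Set $r_*=\sum_{j\ge j_0}S\sigma_j\in L^2(\Omega)$ and $p_*=S^*r_*$. In $\rho_j^\gamma\,p_*(\Phi_j(z))$, the contribution of $\sigma_{j-i}$ is bounded by $cR^{i(N/2+\alpha)}(1+R^i)^{-N}$, which is summable over $i\in\mathbb Z$. By (2.2) and dominated convergence,
$$\rho_j^\gamma\,p_*(\Phi_j(z))\to\pi^{-1/2}\Pi(z)\quad\text{uniformly on }\textstyle\bigcup O_i.$$
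Thus there are $j_1>j_0$ and $c_0>0$ such that, for $j\ge j_1$, we have $\sigma_jp_*\le0$ and $|p_*|\ge c_0\rho_j^{-\gamma}$ on $\Phi_j(\bigcup O_i)$.

b) *Concentration.* For $m\ge j_1$ define
$$\mu_m=-\sum_{j=j_1}^m\frac{\sigma_j}{p_*},\qquad f=\sum_{j_0\le j<j_1}S\sigma_j,\qquad r_m=(I+S\mu_mS^*)^{-1}f,$$
where a quotient is zero if its numerator is. We have $0\le\mu_m\le c/\rho_m$, so the inverse exists and is a contraction in $L^2(\Omega)$. The functions $f$ and $r_m$ are smooth on $\bar\Omega$, because the densities involved vanish near $t=0$. Moreover,
$$(I+S\mu_mS^*)r_*=f+\sum_{j>m}S\sigma_j,\qquad\text{hence}\qquad\|r_m-r_*\|_{L^2(\Omega)}\le c\rho_m^\alpha.$$
On $\Phi_{m-i}(O_1)$ this implies $|S^*r_m|\ge\rho_{m-i}^{-\gamma}(c_0-cR^{-i\alpha})$. We fix $i$ large and use $\|S^*r_m\|_\infty\le\|r_m\|_\infty$. For some $c_1>0$ and all large $m$, we get
$$\|r_m\|_\infty\ge c_1\rho_m^{-\gamma}. \tag{5.1}$$

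c) *The targets.* Let $v_m=-\mu_mS^*r_m$, so that $Sv_m=r_m-f$. Put $\varepsilon_m=c_2\rho_m/\|r_m\|_\infty$, with $c_2>0$ so small that $|\varepsilon_mv_m|\le1$ for all $m$. Define
$$u_m=-\operatorname{sign}(S^*r_m),\qquad \tilde u_m=u_m-\varepsilon_mv_m,\qquad q_m=y^0+Su_m-\varepsilon_mr_m .$$
Both controls are admissible, since $u_mv_m\ge0$. The sequence $(q_m)$ is bounded in $C(\bar\Omega)$.

For $\lambda=0$, the control $u_m$ satisfies the optimality condition for $q_m$, because its residual is $\varepsilon_mr_m$. The target $q_m+\varepsilon_mf=y^0+S\tilde u_m$ is reached exactly by $\tilde u_m$. Therefore
$$Y_0(q_m)-Y_0(q_m+\varepsilon_mf)=\varepsilon_m(r_m-f).$$
By (5.1), $\varepsilon_m\le c\rho_m^{1+\gamma}$. The supremum norm of this difference is thus at least $c_2\rho_m/2\ge2\varepsilon_m^\beta$ for large $m$.

Finally, comparison of objective values gives $\|Y_\lambda(q)-Y_0(q)\|_{L^2(\Omega)}^2\le\lambda|\Sigma|$. The reachable set is equicontinuous by (2.3), so $Y_\lambda(q)\to Y_0(q)$ uniformly on $\bar\Omega$ as $\lambda\to0$. This provides the numbers $\lambda_m$. □

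## 6. Self-similar measures

We prove Theorem 5.1 by contradiction. If it failed, certain Schur complements would satisfy a Harnack inequality, whatever points are used to form them. We violate this inequality by placing the points on the real zero set of a suitable holomorphic function.

Fix $\alpha_0\in(1/2,1)$. In the annulus $\mathcal A=\{R^{-\alpha_0}<|\theta|<R^{\alpha_0}\}$, the series
$$K_\theta(z,z')=\sum_{j\in\mathbb Z}\theta^jR^{jN/2}k(z,R^j\circ z')$$
is holomorphic in $\theta$. Since $k(R\circ z,R\circ z')=R^{-N}k(z,z')$, we have $K_{1/\theta}(z,z')=K_\theta(z',z)$.

The kernel $k$ is positive semidefinite, and so is $K_\theta$ for $|\theta|=1$. To see the latter, apply the positivity of $k$ to $2J+1$ consecutive dilates of a finite configuration, divide by $2J+1$, and let $J\to\infty$. We call this procedure *averaging*.

Given points $z_0,\dots,z_l$, not necessarily distinct, and numbers $D_1,\dots,D_l>0$, consider
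$$a_0=1,\qquad\sum_{i'=0}^lK_\theta(z_i,z_{i'})a_{i'}=-D_ia_i\quad(1\le i\le l),\qquad m(\theta)=\sum_{i=0}^lK_\theta(z_0,z_i)a_i. \tag{6.1}$$
The next lemma uses the link between sign reversal and principal minors that is familiar from Gale and Nikaidô [7].

**LEMMA 6.1.** *Suppose that Theorem 5.1 fails for $\alpha_0$. Then (6.1) is uniquely solvable for all $\theta\in\mathcal A$, and*
$$m(\theta)\le(1+o(1))\,m(1)\qquad\text{for }R^{-1/2}\le\theta\le1 \tag{6.2}$$
*as $R\to\infty$, uniformly in $\theta$, $l$, the points $z_i$ and the numbers $D_i$.*

*Proof:* We show by induction on $l\ge0$ that (6.1) is uniquely solvable and that $m$ takes no negative value. For $l\ge1$, the determinant of the system equals the determinant for $l-1$ points times $\tilde m+D_l$. Here $\tilde m$ is formed from $z_1,\dots,z_{l-1}$, with $z_l$ in the role of $z_0$. So the induction hypothesis gives solvability.

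The Schur complement $m$ is then holomorphic in $\mathcal A$, with $m(1/\theta)=m(\theta)$ and $m(\bar\theta)=\overline{m(\theta)}$. On the unit circle, $m=a^*K_\theta a+\sum D_i|a_i|^2\ge0$, and $m(1)>0$.

Suppose $m$ takes a negative value. Then $m$ is nonconstant and is negative along an arc. If $\arg\theta$ has a constant value $\phi$ on this arc, the two reflection symmetries make $m$ invariant under rotation by $2\phi$, which forces $\phi\in\pi\mathbb Q$. In either case, the arc contains a point $\theta$ with $\theta^p>0$ for some integer $p\ge1$. By symmetry we may assume $|\theta|=R^\alpha$ with $0<\alpha<\alpha_0$.

Put $D_0=-m(\theta)>0$, and place the mass $a_i\theta^jR^{jN/2}$ at $R^j\circ z_i$ for all $i,j$. The $k$-potential at this point is $-R^{-jN}D_i$ times that mass. Take real parts, discard zero masses, and replace $R$ by $R^p$. This gives the conclusion of Theorem 5.1, a contradiction. The induction is complete.

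By the open mapping theorem, $m$ omits zero as well, so $\operatorname{Re}\sqrt m>0$. Furthermore, $m$ is a holomorphic function of $\theta+1/\theta$ on an ellipse containing the disc of radius $R^{\alpha_0}-3$ about $2$. For the values of $\theta$ in (6.2), $|\theta+1/\theta-2|\le R^{1/2}=o(R^{\alpha_0})$. Harnack's inequality proves (6.2). □

Let $X=L^2(\mathbb R^d)$, with norm $\|\cdot\|$ and bilinear form $\langle f,g\rangle=\int fg$. In this section $\Delta$ acts on $\mathbb R^d$. Put
$$\varphi_{(x,t)}=e^{t\Delta}\delta_x,\qquad (Ug)(x)=R^{-d/2}g(x/R),\qquad\mathbb C_+=\{\operatorname{Re}t>0\}.$$
Then $k(z,z')=(t+t')^{-1/2}\langle\varphi_z,\varphi_{z'}\rangle$. For a holomorphic function $V:\mathbb C_+\to X$, the function
$$[V](x,t)=\big(e^{t\Delta}V(t)\big)(x)$$
is holomorphic on $\mathbb C^d\times\mathbb C_+$. For $R^{-1/2}<\theta<R^{1/2}$, $s>0$ and $t\in\mathbb C\setminus(-\infty,0]$, define the operator
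$$\Lambda_\theta(t,s)=\sum_{j\in\mathbb Z}\theta^jR^{j/2}(t+R^{2j}s)^{-1/2}U^j.$$
Direct substitution gives
$$K_\theta(z,z')=\langle\varphi_z,\Lambda_\theta(t,t')\varphi_{z'}\rangle,\qquad\Lambda_\theta(R^2t,s)=\theta R^{-1/2}U\Lambda_\theta(t,s),$$
and $\Lambda_\theta(t,s)^\top=\Lambda_{1/\theta}(s,t)$ for $t>0$. By averaging, $\Lambda_1$ is a positive semidefinite operator kernel.

Let $\mathcal V_\theta$ be the space of holomorphic functions $V:\mathbb C\setminus(-\infty,0]\to X$ with $V(R^2t)=\theta^{-1}R^{-1/2}UV(t)$. To a solution of (6.1), with $z_i=(x_i,t_i)$, we associate
$$\Psi(t)=\sum_{i=0}^la_i\Lambda_\theta(t,t_i)\varphi_{z_i}. \tag{6.3}$$
Thus $[\Psi](z_0)=m(\theta)$ and $[\Psi](z_i)=-D_ia_i$ for $i\ge1$.

**LEMMA 6.2.** *Let $\theta=R^{-\alpha}$ with $0\le\alpha<1/2$, and let $t_0=1$ and $t_i\ge1$. Then*
$$\sum_{i\ge1}D_ia_i^2\le c,\qquad\|\Psi(t)\|\le c\,(\operatorname{Re}t)^{-(1+2\alpha)/4},\qquad\Big|\sum_{i\ge0}a_i[V](z_i)\Big|\le c_V$$
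*for $t\in\mathbb C_+$ and $V\in\mathcal V_\theta$. The constants do not depend on $l$, the $z_i$ or the $D_i$.*

*Proof:* The kernel $t^\alpha+t'^\alpha-(t+t')^\alpha$ is positive semidefinite. For $\alpha>0$ it is a positive multiple of $\int_0^\infty(1-e^{-st})(1-e^{-st'})s^{-1-\alpha}ds$, and for $\alpha=0$ it equals one. Its product with $k$ is positive semidefinite too. Hence every finitely supported real measure $\sigma$ satisfies
$$\iint t^\alpha k\,d\sigma\,d\sigma\ge\frac12\iint(t+t')^\alpha k\,d\sigma\,d\sigma=c_\alpha\int_0^\infty\Big\|\int e^{-\xi t}\varphi_z\,d\sigma(z)\Big\|^2\xi^{-1/2-\alpha}\,d\xi,$$
with $c_\alpha>0$. Put
$$b_0(\xi)=\sum_ia_ie^{-\xi t_i}\varphi_{z_i},\qquad b(\xi)=\sum_j\theta^jR^{j/2}U^jb_0(R^{2j}\xi),\qquad E^2=\int_1^{R^2}\|b(\xi)\|^2d\xi.$$
The series converges locally uniformly, and $\xi^{1/2-\alpha}\|b(\xi)\|^2$ is invariant under $\xi\mapsto R^2\xi$. Averaging with the masses $a_i\theta^jR^{jN/2}$ yields, for some $c'>0$,
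$$c'E^2\le\sum_{i\ge0}t_i^\alpha a_i[\Psi](z_i)=m(\theta)-\sum_{i\ge1}t_i^\alpha D_ia_i^2.$$
On the other hand, $\Psi(t)=\pi^{-1/2}\int_0^\infty e^{-\xi t}\xi^{-1/2}b(\xi)\,d\xi$. Summing over the periods gives $\|\Psi(t)\|\le cE(\operatorname{Re}t)^{-(1+2\alpha)/4}$. In particular $m(\theta)\le cE$. Thus $E\le c$, and the first two bounds follow.

Every $V\in\mathcal V_\theta$ is $O(|t|^{-(1-2\alpha)/4})$ in the sector $|\arg t|\le3\pi/4$. Inversion along a Hankel contour represents $V$ as the Laplace transform of a continuous function $W:(0,\infty)\to X$. It satisfies $R^{2j}W(R^{2j}\xi)=\theta^jR^{j/2}U^{-j}W(\xi)$. Therefore
$$\sum_ia_i[V](z_i)=\int_0^\infty\langle W,b_0\rangle\,d\xi=\int_1^{R^2}\langle W,b\rangle\,d\xi,$$
which proves the third bound. □

Let $\mathcal L$ be the countable family of complex lines in $\mathbb C^d$ that are parallel to a coordinate axis and meet $\mathbb Q^d$. On each line, $\zeta$ denotes the free coordinate. Functions in the Fock space that are determined up to a factor by their zeros are known, see Zhu [12, chapter 5]. We need a dense set of them.

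**LEMMA 6.3.** *The real functions $F\in X$ with the following two properties are dense among the real functions in $X$.*

*(i) All zeros of the restriction of $e^\Delta F$ to any line of $\mathcal L$ are simple.*

*(ii) If $g\in X$ and $e^\Delta g$ vanishes at all these zeros, then $g$ is a multiple of $F$.*

*Proof:* The map $\mathcal Bg(x)=(8\pi)^{d/4}e^{x\cdot x/2}(e^\Delta g)(2x)$ is the Bargmann transform [1]. It is unitary onto the space of entire functions with orthonormal basis $x^a/\sqrt{a!}$, and real functions correspond to real coefficients. It satisfies $|\mathcal Bg(x)|\le e^{|x|^2/2}\|g\|$.

Let $h(\zeta)=\sum_k2^{-k}\zeta^{n_k}/\sqrt{n_k!}$. If $n_k$ grows fast enough, the $k$-th term dominates on the circle $|\zeta|=\sqrt{n_k}$, and Stirling's formula gives $|h|\ge n_k^{-1/3}e^{n_k/2}$ there. Define $F$ by
$$\mathcal BF(x)=p(x)+\delta\sum_{i=1}^dh(x_i)+\delta',$$
where $p$ is a real polynomial and $\delta,\delta'>0$ are small. Property (i) holds unless $\delta'$ lies in a countable set determined by critical values. The remaining functions $F$ are dense.

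For $g$ as in (ii), the quotient $\mathcal Bg/\mathcal BF$ is entire on each line of $\mathcal L$. It is $O(|\zeta|^{2/3})$ on the above circles, so it is constant by Cauchy's estimates. Thus $\mathcal BF\,\nabla\mathcal Bg-\mathcal Bg\,\nabla\mathcal BF$ vanishes on $\mathbb Q^d$, hence everywhere. This proves (ii). □

The following is a variant of the classical results of Julia and Tsuji on projections of analytic curves.

**LEMMA 6.4.** *Let $\mathcal C$ be a closed irreducible analytic curve in $\mathbb C\times\mathbb C_+$ on which the second coordinate $t$ is not constant. Then $t(\mathcal C)\cap(0,\infty)$ is open and dense in $(0,\infty)$.*

*Proof:* The map $t$ is open on $\mathcal C$. Suppose it omits a compact interval $I\subset(0,\infty)$ of positive length. Then the first coordinate $\zeta$ is not constant on $\mathcal C$ either. Let $\omega$ be the harmonic measure of $I$ in $\mathbb C_+\setminus I$, extended by one on $I$. Fix $0<c<\sup_{\mathcal C}\omega(t)$ and put
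$$\psi(\zeta)=\max\big(\{c\}\cup\{\omega(t):(\zeta,t)\in\mathcal C\}\big).$$
Since $\{\omega\ge c\}$ is compact, the maximum is attained and $\psi$ is upper semicontinuous. Where $\psi(\zeta_1)>c$, a local parametrization $(\zeta_1+s^p,t(s))$ of $\mathcal C$ at a maximizing point gives the sub-mean inequality. Where $\psi=c$, that inequality is trivial.

Thus $\psi$ is bounded and subharmonic on $\mathbb C$, hence constant. It follows that $\omega(t)$ attains its maximum on $\mathcal C$. So $\omega$ has a local maximum in $\mathbb C_+\setminus I$, which is impossible. □

We next study a model in which the points are replaced by the two time levels $1$ and $2$:
$$\sum_{s=1}^2\Lambda_\vartheta(1,s)g_s^\vartheta=F,\qquad\sum_{s=1}^2\Lambda_\vartheta(2,s)g_s^\vartheta=0. \tag{6.4}$$

**LEMMA 6.5.** *There are $\varepsilon\in(0,1)$ and $c_*>0$ such that the following holds for all large $R$ and $\theta=\varepsilon^{-1}R^{-1/2}$. The operators $\Lambda_{1/\theta}(\tau,\tau)$, $1\le\tau\le3$, are invertible, and (6.4) is uniquely solvable for $\vartheta\in\{1,1/\theta\}$. Moreover, some $F$ with the properties of Lemma 6.3 satisfies*
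$$\langle g_1^1,F\rangle\ge(1+c_*)\langle g_1^{1/\theta},F\rangle>0. \tag{6.5}$$

*Proof:* Uniformly for $t,s\in[1,3]$, we have in operator norm as $R\to\infty$
$$\Lambda_1(t,s)=(t+s)^{-1/2}+o(1),\qquad\Lambda_{1/\theta}(t,s)=(t+s)^{-1/2}+\varepsilon s^{-1/2}U+O(\varepsilon^2)+o(1).$$
The matrix $C=((t+s)^{-1/2})_{t,s=1,2}$ is positive definite. This gives the invertibility statements for small $\varepsilon$.

The first components of $C^{-1}(1,1)^\top$ and $C^{-1}(1,2^{-1/2})^\top$ are
$$\frac{1/2-1/\sqrt3}{\det C}<0\qquad\text{and}\qquad\frac{1/2-1/\sqrt6}{\det C}>0.$$
Denote their product by $-b<0$, and put $a=(C^{-1})_{11}>0$. For real $F$ with $\|F\|=1$, the Neumann series gives
$$\langle g^1_1,F\rangle=a+o(1),\qquad\langle g_1^{1/\theta},F\rangle=a+\varepsilon b\langle UF,F\rangle+O(\varepsilon^2)+o(1).$$
If $g$ is a real unit vector supported in $1<|x|<R$, the functions $U^jg$ are orthonormal. Then $F=(g-Ug)/\sqrt2$ has $\langle UF,F\rangle=-1/2$. By density, some unit vector $F$ as in Lemma 6.3 has $\langle UF,F\rangle\le-1/3$. Now fix $\varepsilon$ small. □

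*Proof of Theorem 5.1:* Suppose the theorem fails. Take $R$ so large that Lemma 6.5 applies, that $R^{-1/2}<\theta<1$ and $R^2>3$, and that the factor in (6.2) is below $1+c_*/2$. We keep $R$, $\theta$ and $F$ fixed, and choose $z_0=(x_0,1)$ with $F_0=\langle F,\varphi_{z_0}\rangle\ne0$.

a) *Choice of the points.* The function
$$V(t)=\sum_{s=1}^2\Lambda_{1/\theta}(t,s)g_s^{1/\theta}$$
belongs to $\mathcal V_\theta$ and satisfies $V(1)=F$, $V(2)=0$. For $1<\tau<3$, put
$$s_\tau(t)=\sin\frac{\pi\log(t/\tau)}{2\log R}.$$
The zeros of $s_\tau$ are the points $\tau R^{2j}$, all simple, and $s_\tau(R^2t)=-s_\tau(t)$. Hence $V^0=V/s_2$ is holomorphic, and $V^0(1)$ is a nonzero multiple of $F$. By the addition theorem, $s_\tau V^0-V$ is a combination of two fixed elements of $\mathcal V_\theta$ whose coefficients tend to zero as $\tau\to2$.

For each line $\ell\in\mathcal L$ and each zero $\zeta_0$ of $e^\Delta F$ on $\ell$, let $\mathcal C$ be the irreducible component through $(\zeta_0,1)$ of the zero set of $[V^0]$ in $\ell\times\mathbb C_+$. The zero $\zeta_0$ is simple. Therefore $t$ is not constant on $\mathcal C$, and $\partial_\zeta[V^0]$ vanishes only on a discrete subset of $\mathcal C$.

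There are countably many such curves. By Lemma 6.4 and Baire's theorem, we can choose $\tau$ arbitrarily close to $2$ such that $V^0(\tau)\ne0$ and every one of the curves contains a point $(\zeta_1,\tau)$ with $\partial_\zeta[V^0]\neq0$. For such $\tau$ and small $\delta>0$, put
$$J(t)=\Lambda_{1/\theta}(t,\tau)\Lambda_{1/\theta}(\tau,\tau)^{-1}\varphi_{(0,1)},\qquad V_\delta=s_\tau V^0+\delta J .$$
Both functions lie in $\mathcal V_\theta$ and are real for $t>0$. The function $[J](\cdot,\tau)$ is a Gaussian, so it has no complex zeros.

Let $Z_\delta$ be the zero set of $[V_\delta]$ in $\mathbb R^d\times[1,3]$. By the implicit function theorem, each real point $(x,\tau)$ with $[V^0](x,\tau)\ne0$ is a limit of points of $Z_\delta$ as $\delta\to0$. Choose a dense sequence $z_1,z_2,\dots$ in $Z_\delta$. We solve (6.1) for $z_0,\dots,z_l$ with $D_i=1/l$, at each of the two parameters $\vartheta\in\{\theta,1\}$.

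By Lemma 6.2 and Montel's theorem, the functions (6.3) have limits along subsequences. The convergence is weak in $X$ and locally uniform in $t$, and the functions $[\Psi]$ converge locally uniformly. We first let $l\to\infty$ and call the limit $\Psi_\delta$. Since $|[\Psi](z_i)|=|a_i|/l\le cl^{-1/2}$ for $i\ge1$, the function $[\Psi_\delta]$ vanishes on $Z_\delta$. We then let $\delta\to0$ and call the limit $\Psi_0$.

b) *Analytic continuation.* We claim that, for both parameters,
$$\Psi_0(\tau)=0,\qquad\Psi_0(1)\in\mathbb RF. \tag{6.6}$$
The function $[\Psi_0](\cdot,\tau)$ vanishes at all real $x$ with $[V^0](x,\tau)\ne0$. These points are dense, which proves the first assertion. For the second, by Lemma 6.3 it suffices to show $[\Psi_0](\zeta_0,1)=0$ for each $\ell$ and $\zeta_0$ as above. We work in $\ell\times\mathbb C_+$.

Near the point $(\zeta_1,\tau)\in\mathcal C$, the functions $w_1=s_\tau$ and $w_2=[V^0]/[J]$ are holomorphic coordinates. In a fixed small bidisc in these coordinates, the zero set of $[V_\delta]$ is the connected annulus $w_1w_2=-\delta$.

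Choose two compact paths. The first lies in the line $t=\tau$. It runs from a real point into the bidisc and avoids the discrete zeros of $[V^0](\cdot,\tau)$. The second lies in $\mathcal C$. It runs from the bidisc to $(\zeta_0,1)$ and avoids the discrete set where $s_\tau\,\partial_\zeta[V^0]=0$. It exists because $\mathcal C$ is irreducible.

On both paths, $s_\tau[V^0]$ vanishes and has nonzero gradient. By the implicit function theorem, for small $\delta$ each path is followed by a finite chain of overlapping analytic discs in the zero set of $[V_\delta]$. Both chains overlap the annulus. The initial disc of the first chain is a graph $t=t_\delta(\zeta)$ that is real for real $\zeta$. Its real points belong to $Z_\delta$, so $[\Psi_\delta]$ vanishes on this disc.

By the identity theorem, $[\Psi_\delta]$ vanishes on the first chain, on the annulus, and on the second chain. The last disc contains points tending to $(\zeta_0,1)$ as $\delta\to0$. This proves (6.6).

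c) *The contradiction.* Finally, let $\tau\to2$ along a subsequence. All limits below are iterated in the order $l\to\infty$, $\delta\to0$, $\tau\to2$. By (6.6), at each parameter $\vartheta\in\{\theta,1\}$ there is a real $\kappa_\vartheta$ with
$$\Psi(1)\rightharpoonup\kappa_\vartheta F,\qquad\Psi(2)\rightharpoonup0,\qquad m(\vartheta)\to\kappa_\vartheta F_0 .$$

Consider the parameter $\theta$. Since $z_i\in Z_\delta$ for $i\ge1$, we have $\sum_ia_i[V_\delta](z_i)=[V_\delta](z_0)\to F_0$. By the third bound of Lemma 6.2, replacing $V_\delta$ by $V$ does not change this limit. Transposition gives
$$\sum_ia_i[V](z_i)=\sum_{s=1}^2\langle g_s^{1/\theta},\Psi(s)\rangle\to\kappa_\theta\langle g_1^{1/\theta},F\rangle .$$
Consequently,
$$\lim m(\theta)=F_0^2\big/\langle g_1^{1/\theta},F\rangle>0. \tag{6.7}$$

At the parameter $1$, positivity of the kernel $\Lambda_1$ and (6.4) give
$$m(1)\ge\sum_{i,i'}a_ia_{i'}K_1(z_i,z_{i'})\ge2\kappa_1\sum_{s=1}^2\langle g_s^1,\Psi(s)\rangle-\kappa_1^2\langle g_1^1,F\rangle.$$
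In the limit, $\kappa_1F_0\ge\kappa_1^2\langle g_1^1,F\rangle$. Hence
$$\lim m(1)=\kappa_1F_0\le F_0^2\big/\langle g_1^1,F\rangle. \tag{6.8}$$
By (6.5), (6.7) and (6.8), some finite configuration satisfies $m(\theta)>(1+c_*/2)\,m(1)$. This contradicts (6.2). □

## REFERENCES

[1] V. BARGMANN, *On a Hilbert space of analytic functions and an associated integral transform, Part I*, Comm. Pure Appl. Math. 14 (1961), pp. 187–214.

[2] C. CHRISTOF, *A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation*, arXiv:2506.12768.

[3] A. CÓRDOBA and D. CÓRDOBA, *A pointwise estimate for fractionary derivatives with applications to partial differential equations*, Proc. Natl. Acad. Sci. USA 100 (2003), pp. 15316–15317.

[4] N. VON DANIELS, *Tikhonov regularization of control-constrained optimal control problems*, arXiv:1704.05797.

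[5] A. DOMÍNGUEZ CORELLA, N. JORK, and V.M. VELIOV, *On the solution stability of parabolic optimal control problems*, arXiv:2209.08925.

[6] S.D. EIDEL'MAN and S.D. IVASISHEN, *Investigation of the Green matrix for a homogeneous parabolic boundary value problem*, Trans. Moscow Math. Soc. 23 (1970), pp. 179–242.

[7] D. GALE and H. NIKAIDÔ, *The Jacobian matrix and global univalence of mappings*, Math. Ann. 159 (1965), pp. 81–93.

[8] P. GREINER, *An asymptotic expansion for the heat equation*, Arch. Rational Mech. Anal. 41 (1971), pp. 163–218.

[9] K. MALANOWSKI and F. TRÖLTZSCH, *Lipschitz stability of solutions to parametric optimal control problems for parabolic equations*, Z. Anal. Anwend. 18 (1999), pp. 469–489.

[10] F. TRÖLTZSCH, *Lipschitz stability of solutions of linear-quadratic parabolic control problems with respect to perturbations*, Dynam. Contin. Discrete Impuls. Systems 7 (2000), pp. 289–306.

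[11] F. TRÖLTZSCH and D. WACHSMUTH, *On the switching behavior of sparse optimal controls for the one-dimensional heat equation*, arXiv:1705.03191.

[12] K. ZHU, *Analysis on Fock spaces*, Graduate Texts in Mathematics, Vol. 263, Springer, New York 2012.
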